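# One Digit per Doubling of Latency: The Optimal Error Exponent of Single-Membrane Multi-Threshold Neurons on Constant Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-threshold spiking neurons reduce the error of ANN-to-SNN conversion by releasing more of their membrane potential. With $K$ output levels and $T$ time-steps, the Harmony Multi-Threshold (H-MT) neuron has error of order $1/(KT)$. We determine how far this can be improved by any neuron that has one membrane potential, resets by subtraction, and simulates $y=x$ on inputs in $[-1,1]$. For every fixed $T$, as $K\to\infty$, the optimal worst-case error is
$$\Theta\big(\delta/K+K^{-(\lfloor\log_2T\rfloor+1)}\big),$$
where $\delta$ bounds the deviation of the input sequence from a constant. On constant inputs, error $O(K^{-p})$ for a fixed positive integer $p$ therefore takes exactly $2^{p-1}$ steps. The lower bound allows time-varying thresholds and arbitrary decoders. The matching neuron uses one fixed nondecreasing firing rule, designed for the given $T$ and $\delta$. With 511 levels, four steps and rate decoding, an explicit neuron has worst-case error on constant inputs over 400 times smaller than H-MT with any threshold. On arbitrary input sequences in $[-1,1]$, H-MT is optimal up to a factor $K/(K-1)$.

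## 1 Introduction

A common way to obtain a Spiking Neural Network (SNN) is to convert a trained Artificial Neural Network (ANN), replacing each activation by the average output of a spiking neuron. Under reset by subtraction, the error of this replacement is set by the potential left in the membrane after the last time-step.

Zhang et al. (2026) designed the H-MT neuron to minimize this residual. It fires through a cascade of thresholds in geometric progression, and a communication mechanism ties its positive and negative parts together. As long as the input stays in range, the residual is small after every step. With $K$ output levels and $T$ steps, this gives an error of about $1/(KT)$.

The conversion error, however, depends only on the *last* residual. A neuron may over-subtract at early steps in order to cancel input that has not yet arrived. Since there are $K^T$ possible spike trains, one might hope to gain one base-$K$ digit of precision per step. The obstacle is that the input is injected again at every step, so its leading digits keep returning to the membrane and hide the finer ones.

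In this article, we find the exact cost of this obstacle for a single neuron with one membrane potential. Our contributions are as follows:

- We prove that every $K$-level neuron has error at least $K^{-1}(16KT)^{-\lfloor\log_2T\rfloor}$ on constant inputs in $[-1,1]$. Its thresholds and spike amplitudes may be arbitrary and may change at every step, and its spike train may be decoded in any way.
- We construct the Ruler Multi-Threshold (R-MT) neuron, which attains the exponent $\lfloor\log_2T\rfloor+1$ for every fixed $T$ as $K\to\infty$. It uses a time-independent monotone rule and ordinary rate decoding. The exponent of H-MT is $1$ for every $T$.
- For fixed $T$, we determine the order of the optimal error at every level of input unevenness. For $T\ge2$, H-MT is order-optimal as $K\to\infty$ exactly when the unevenness stays bounded away from zero.

## 2 Related Works

### 2.1 Neuron Design for ANN-to-SNN Conversion

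Bu et al. (2022) analyzed the Integrate-and-Fire (IF) neuron and identified the error caused by uneven inputs. Later designs use equally spaced levels (Lv et al. 2024), signed powers of two (Huang et al. 2024), or the H-MT cascade. We optimize over all thresholds and amplitudes, without requiring the two to agree.

Other methods change the dynamics. Few-spikes neurons (Stöckl and Maass 2021) and PRIME (Gu et al. 2026) receive the input only once and reach exponentially small error. Differential coding (Huang et al. 2025) and temporal predictive coding (Liu, Zhang, and Yang 2026) keep additional state. These methods lie outside our model. Our lower bound shows that some such change is necessary for gaining a digit at every step.

### 2.2 Counting Spike Trains under Constant Input

A neuron with reset by subtraction is a first-order sigma-delta modulator. For one-bit modulators with constant input, Hein, Ibraham, and Zakhor (1992) showed that the number of output words is quadratic in $T$. Güntürk, Lagarias, and Vaishampayan (2001) proved a mean squared error lower bound of order $T^{-3}$ for every decoder. Nguyen et al. (2025) proved that a binary leaky IF neuron divides its constant inputs into at most $(T^2+T+2)/2$ regions. These are the closest results to ours, and we use the same passage from counting to error. They concern two-level neurons. Multilevel and non-ideal quantizers were studied by Feely and Chua (1991), but we know of no earlier determination of the optimal exponent in $K$.

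Our halving recursion is analogous to the one behind the $n^{\Theta(\log n)}$ complexity of parametric shortest paths (Gusfield 1980; Carstensen 1983). Here the intermediate state is a real number, so a different splitting argument is needed. For $T=2$, our construction is the familiar coarse-then-fine principle of two-step converters. Its recursive order is that of the Tower of Hanoi, and it resembles uncomputation in reversible simulation (Bennett 1989). No result from these works is needed in the proofs.

## 3 Preliminaries

### 3.1 Multi-Threshold Neurons and Conversion Error

A *$K$-level rule* is a function $q:\mathbb R\to\mathbb R$ that is constant on each of at most $K$ intervals partitioning $\mathbb R$. We call these intervals *cells*, their finite endpoints *thresholds*, and the values of $q$ *amplitudes*. A *$K$-level neuron* consists of such a rule and a fixed initial potential $v[0]$. On input $u[1],\dots,u[T]$, its dynamics are
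$$m[t]=v[t-1]+u[t],\qquad x[t]=q(m[t]),\qquad v[t]=m[t]-x[t].\tag{1}$$
A *scheduled* neuron may use a different rule $q_t$ at each step. The *spike train* is the sequence of cells visited.

Let $\phi$ and $\bar u$ be the averages of $x[t]$ and $u[t]$. The error of simulating $y=x$ by rate decoding is
$$\phi-\bar u=\frac{v[0]-v[T]}{T}.\tag{2}$$

**Definition 3.1.** For $0\le\delta\le1$, let $\mathcal U_\delta$ be the set of $u\in[-1,1]^T$ for which some $z\in[-1,1]$ satisfies $|u[t]-z|\le\delta$ for all $t$. The optimal conversion error is
$$\varepsilon^*(K,T,\delta)=\inf_{K\text{-level neurons}}\ \sup_{u\in\mathcal U_\delta}|\phi-\bar u|.$$

Thus $\mathcal U_0$ consists of the constant inputs, and $\mathcal U_1=[-1,1]^T$. An affine change of variables transfers all results to inputs in $[0,1]$, where ReLU is the identity.

### 3.2 The H-MT Neuron

Consider H-MT with communication, with $n$ thresholds in each part and smallest threshold $\lambda$. Its two potentials satisfy $v_P[t]+v_N[t]=\lambda$ (Zhang et al. 2026, Lemma 4.1). In the variable $v=v_P-\lambda/2$, it is therefore the neuron (1) with $v[0]=0$ and
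$$q(m)=\lambda\,\mathrm{clip}\big(\mathrm{round}(m/\lambda),\,-(2^n-1),\,2^n-1\big),$$
where ties are rounded away from zero. This rule has $K=2^{n+1}-1$ levels.

With $\lambda=2/(K-1)$, induction gives $|v[t]|\le\lambda/2$ on $\mathcal U_1$. Conversely, for any $\lambda$, the output $\phi$ takes at most $(K-1)T+1$ values, and these must approximate every constant in $[-1,1]$. Hence, for every $\delta$, the worst-case error of H-MT with its best threshold satisfies
$$\frac1{(K-1)T+1}\le\varepsilon_{\text{H-MT}}\le\frac1{(K-1)T}.\tag{3}$$

## 4 Method

In this section, we state the main theorem and then develop its lower and upper bounds. Throughout, $k=\lfloor\log_2T\rfloor$.

### 4.1 The Optimal Conversion Error

**Theorem 4.1.** *Let $K\ge2$, $T\ge1$ and $0\le\delta\le1$.*

1. *For every scheduled $K$-level neuron, any estimate of $\bar u$ computed from the spike train has worst-case error on $\mathcal U_\delta$ at least*
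$$\max\Big\{\frac{\delta}{KT},\ \frac1{K(16KT)^k}\Big\}.$$
2. *If $B=\lfloor K/3^{k+1}\rfloor\ge12$, there is a $K$-level neuron with a nondecreasing rule and $v[0]=0$ such that*
$$|\phi-\bar u|\le3\max\Big\{\frac\delta B,\ \frac1{B^{k+1}}\Big\}\quad\text{for all }u\in\mathcal U_\delta.$$

*Consequently, as $K\to\infty$, $\varepsilon^*(K,T,\delta)=\Theta(\delta/K+K^{-(k+1)})$, with constants depending only on $T$.*

On constant inputs, the optimal exponents for $T=1,2,\dots,8$ are thus $1,2,2,3,3,3,3,4$. The exponent increases only when $T$ reaches a power of two. Neither scheduling nor a better decoder changes it.

### 4.2 Lower Bound for All Multi-Threshold Designs

The lower bound rests on a count of spike trains.

**Theorem 4.2.** *For every scheduled $K$-level neuron, the real line is covered by at most*
$$R=K(16KT)^k$$
*closed intervals with disjoint interiors, such that all constant inputs in the interior of one interval give the same spike train.*

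The idea is to count trajectories that join a given starting potential to a given final potential. Vary the input until the trajectory touches a threshold. If the contact is in the first half of the time interval, that half determines the input at the contact. Otherwise the second half confines the input to a short interval, which leaves few possibilities for the first half. Either way, recording one threshold reduces the problem to a *single* problem of at most half the length. The proof is in Appendix A.

*Proof of Theorem 4.1(1).* One of the intervals in Theorem 4.2 meets $[-1,1]$ in length at least $2/R$. Any estimate is constant on its interior, so its worst-case error is at least $1/R$.

Next consider the inputs $(0,\dots,0,s)$ with $|s|\le\delta$. They give at most $K$ spike trains, while their averages fill an interval of length $2\delta/T$. The error is therefore at least $\delta/(KT)$. □

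### 4.3 The Ruler Multi-Threshold Neuron

We first note that a schedule can be stored in the membrane potential.

**Lemma 4.3.** *Suppose a scheduled neuron has $v[0]=0$ and nondecreasing rules $q_1,\dots,q_T$ with at most $K$ cells in total. Then some $K$-level neuron with one nondecreasing rule and $v[0]=0$ has the same $\phi$ on every input in $[-1,1]^T$.*

**The case $T=4$.** This case shows the mechanism. Let the input be a constant $z\in[-1,1]$. Choose odd integers $B_1,B_2\ge3$ and an integer $B_3\ge1$, and set $r_1=1/B_1$ and $r_2=r_1/B_2$.

1. The membrane holds $z$. Let $Z_1$ be the nearest of the $B_1$ points of $2r_1\mathbb Z\cap[-1,1]$. Fire $2Z_1$, which cancels the leading digit for this step and the next.
2. The membrane holds $2y$, where $y=z-Z_1$ and $|y|\le r_1$. Let $d$ be the point nearest to $y$ among the $B_2$ points of $2r_2\mathbb Z\cap[-r_1,r_1]$. Fire $4d$. The remainder $s=y-d$ satisfies $|s|\le r_2$.
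3. The membrane holds $Z_1-d+3s$, so the leading digit has returned. Apply the rule of step 1 again, firing $2Z_2$. Since $|-d+3s|<3r_1$, we have $Z_2-Z_1\in\{0,\pm2r_1\}$.
4. The membrane holds $4s+2(Z_1-Z_2)$. This lies in one of three fixed windows of half-width $4r_2$. Divide each window into $B_3$ equal parts and fire the nearest midpoint.

By Equation (2) and Lemma 4.3, we obtain a neuron with
$$K=2B_1+B_2+3B_3,\qquad|\phi-z|\le\frac1{B_1B_2B_3}.\tag{4}$$

**The general case.** To read a new digit, the neuron cancels all earlier digits, reads the new one, and cancels the earlier digits again. Digits are therefore read in the order $1,2,1,3,1,2,1,4,\dots$, known as the ruler sequence. As in step 3, two readings of one digit may disagree. The next lemma confines the accumulated disagreement to a small, well-separated set $E$.

Fix an integer $B\ge12$ and define
$$\rho_j=B^{k-j}\max\{B^{-k},\delta\},\qquad0\le j\le k.\tag{5}$$
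Then $\rho_0\ge1$, $\rho_k\ge\delta$ and $\rho_j=B\rho_{j+1}$.

**Lemma 4.4.** *Let $0\le j\le k$ and $h\ge2^j$ be integers. There exist*

- *nondecreasing rules for the steps $a<t<a+h$, with at most $2B(3^j-2^j)+h-2^j$ cells in total,*
- *a number $\kappa\in[0,2]$, and*
- *a set $E$ of at most $3^j$ reals, any two at least $8h\rho_j$ apart,*

*with the following property. If $|z|\le1$, all inputs are within $\delta$ of $z$, and $|v[a]|\le2h\rho_j$, then for some $Z\in2\rho_j\mathbb Z$ and $e\in E$,*
$$\sum_{a<t<a+h}x[t]=hZ-e,\qquad\Big|Z-z-\frac{\kappa\,v[a]}h\Big|\le\rho_j+\delta.\tag{6}$$

Lemmas 4.3 and 4.4 are proved in Appendix B.

*Proof of Theorem 4.1(2).* Apply Lemma 4.4 with $j=k$, $a=0$, $h=T$ and $v[0]=0$. Then
$$m[T]=e+T(\bar u-Z),\qquad|\bar u-Z|\le\rho_k+2\delta\le3\rho_k.$$
For each $e\in E$, divide the window $e+[-3T\rho_k,3T\rho_k]$ into $B$ equal parts. Let $q_T$ return the nearest of all their midpoints. Then $|v[T]|\le3T\rho_k/B$, and Equations (2) and (5) give the stated error.

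Since $T<2^{k+1}$, the total number of cells is at most
$$2B(3^k-2^k)+T-2^k+3^kB\le3^{k+1}B\le K.$$
Lemma 4.3 now gives a single nondecreasing rule. This is the R-MT neuron. □

Taking $\delta=0$ shows that R-MT needs at least $B^{k+1}/3$ intervals in Theorem 4.2. The exponent of $K$ in that theorem is therefore also sharp.

## 5 Comparison with H-MT

### 5.1 Constant Inputs

The most accurate configuration of Zhang et al. uses $n=8$ with $T=2$ or $4$. For $y=x$, this corresponds to $K=511$ levels. Table 1 compares proved bounds at these parameters.

For $T=4$, use Equation (4) with $(B_1,B_2,B_3)=(85,169,57)$, which takes 510 levels. For $T=2$, use step 1 above with $B_1=255$. Then divide $[-2r_1,2r_1]$ into 256 equal parts and fire the nearest midpoint, which gives error at most $1/(255\cdot256)$.

| $T$ | H-MT, any threshold | Our construction | Ratio |
|---|---|---|---|
| 2 | $\ge1/1021$ | $\le1/65280$ | $>63$ |
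| 4 | $\ge1/2041$ | $\le1/818805$ | $>401$ |

Table 1: Worst-case error under rate decoding on constant inputs in $[-1,1]$, with at most 511 levels.

### 5.2 Influence of Unevenness

For $\delta=1$, Equation (3) and Theorem 4.1 give
$$\frac1{KT}\le\varepsilon^*(K,T,1)\le\varepsilon_{\text{H-MT}}\le\frac1{(K-1)T}.$$
So H-MT cannot be improved by more than a factor $K/(K-1)$ on arbitrary bounded inputs.

For fixed $T\ge2$ and large $K$, the best possible improvement factor is of order $\min\{1/\delta,\,K^k\}$. Unevenness is the limiting factor down to $\delta\approx K^{-k}$. Below that level, the limit is the single membrane.

## 6 Conclusion

This article determines, for each fixed latency, the order of the smallest conversion error achievable by a $K$-level neuron with one membrane potential. On constant inputs, each doubling of the latency adds exactly one to the exponent of $K$. The optimal neuron allows large intermediate residuals in order to make the last one small.

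The comparison with H-MT is at an equal number of output levels, and hence of bits per step. The amplitudes of R-MT need not be sums of the same $n$ binary channels. Its output is also very uneven, so the gain does not pass directly to stacked layers, and we make no claim about network accuracy or energy. Finally, the two bounds differ by a factor $T^{O(\log T)}$ for $T\ge2$, and the construction needs $K\ge12\cdot3^{k+1}$. The optimal constant-input error for fixed $K$ and growing $T$ is not settled here.

## A Proof of Theorem 4.2

### A.1 Segments and Bridges

Fix a scheduled $K$-level neuron. A *segment* $(a,p;c,r)$ consists of times $0\le a<c\le T+1$ and reals $p,r$, to be thought of as $v[a]$ and $m[c]$. Its length is $h=c-a$.

A *word* $w$ chooses a cell $w_t$ of $q_t$ for each $a<t<c$. Write $x_t$ for the amplitude of this cell and $L_t\le U_t$ for its endpoints, which may be infinite. For a constant input $z$, define the forward and backward potentials
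$$f_t(z)=p+(t-a)z-\sum_{a<s<t}x_s,\qquad g_t(z)=r-(c-t)z+\sum_{t\le s<c}x_s.\tag{7}$$
Note that $f_t(z)-g_t(z)$ does not depend on $t$. Define the closed intervals
$$F(w)=\{z:L_t\le f_t(z)\le U_t\text{ for all }a<t<c\},$$
$$G(w)=\{z:L_t\le g_t(z)\le U_t\text{ for all }a<t<c\}.$$

Each $f_t$ is strictly increasing. So if $z$ is interior to $F(w)$, each $f_t(z)$ is interior to $w_t$, and $w$ is the spike train actually produced from $v[a]=p$. Hence **the intervals $F(w)$ of distinct words have disjoint interiors.**

Call $w$ a *bridge* if $F(w)$ has nonempty interior and $F(w)\cap G(w)\ne\emptyset$. Let $N(h)$ be the largest number of bridges of a segment of length $h$, and let $S(h)=\sum_{i=1}^hN(i)$. A segment of length one has only the empty word, so $N(1)=S(1)=1$.

### A.2 The Halving Step

**Lemma A.1.** *For $2\le h\le T$, we have $N(h)\le2K(h+2)\,S(\lfloor h/2\rfloor)$.*

*Proof.* Fix a segment $(a,p;c,r)$ of length $h$, and write $S=S(\lfloor h/2\rfloor)$. By disjointness, at most two bridges have unbounded $F(w)$.

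For any other bridge, write $F(w)=[z_-,z_+]$. Choose times $t_-,t_+\in(a,c)$ at which the endpoints are enforced:
$$f_{t_-}(z_-)=L_{t_-},\qquad f_{t_+}(z_+)=U_{t_+}.$$
Let $b=\min\{t_-,t_+\}$. Let $z_*$ and $\theta$ be the corresponding endpoint and threshold, taking either choice if $t_-=t_+$. Thus $f_b(z_*)=\theta$.

**Case 1: $b-a\le h/2$.** Let $w'=(w_t)_{a<t<b}$, regarded as a word of the segment $(a,p;b,\theta)$. Then $F(w')\supseteq F(w)$. At $z_*$, the forward and backward potentials of $w'$ coincide, so $z_*\in F(w')\cap G(w')$. Hence $w'$ is a bridge.

There are at most $(K-1)S$ triples $(b,\theta,w')$. Each determines $z_*$ through $f_b(z_*)=\theta$. A point is an endpoint of at most two intervals with nonempty disjoint interiors. This case therefore contains at most $2(K-1)S$ bridges.

**Case 2: $c-b<h/2$.** Let $w''=(w_t)_{b<t<c}$, regarded as a word of the segment $(b,\theta-x_b;c,r)$. Its forward potential at time $t$ is
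$$f_t(z_*)+(t-b)(z-z_*)=f_t\Big(z_*+\frac{t-b}{t-a}(z-z_*)\Big).$$
For $z\in F(w)$, the argument on the right lies between $z_*$ and $z$, and hence in $F(w)$. Thus $F(w'')\supseteq F(w)$. The backward potentials are unchanged, so $G(w'')\supseteq G(w)$. Hence $w''$ is a bridge.

At each time there are at most $2(K-1)$ pairs consisting of a cell and one of its finite endpoints. So there are at most $2(K-1)S$ tuples $(b,w_b,\theta,w'')$. We show that each tuple comes from at most $h+1$ bridges.

The tuple determines the interval
$$I=\{z:L_t\le g_t(z)\le U_t\text{ for all }b\le t<c\}\supseteq G(w).$$
Pick $z\in F(w)\cap G(w)$, and set
$$\eta_-=g_{t_-}(z)-L_{t_-}\ge0,\qquad\eta_+=U_{t_+}-g_{t_+}(z)\ge0.$$
Both $t_-$ and $t_+$ lie in $[b,c)$, and each $g_t$ has slope at most $-1$. Therefore
$$I\subseteq[z-\eta_+,\ z+\eta_-].$$
Because $f_t(z)-g_t(z)$ is independent of $t$, it cancels in the sum of the two margins:
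$$\begin{aligned}\eta_-+\eta_+&=\big(f_{t_-}(z)-L_{t_-}\big)+\big(U_{t_+}-f_{t_+}(z)\big)\\&=(t_--a)(z-z_-)+(t_+-a)(z_+-z)\\&\le(h-1)\,|F(w)|.\end{aligned}$$

So every bridge with this tuple has an interval $F(w)$ that meets $I$ and has positive length at least $|I|/(h-1)$. These intervals have disjoint interiors. At most $h-1$ of them lie inside $I$, and at most one extends beyond each end of $I$. This gives at most $h+1$ bridges per tuple.

Adding the three contributions,
$$N(h)\le2+2(K-1)S+2(K-1)(h+1)S\le2K(h+2)S.\qquad\square$$

### A.3 Completion of the Proof

For $2\le\ell\le T$, summing Lemma A.1 and using $N(1)=1$ gives
$$S(\ell)\le K\ell(\ell+5)\,S(\lfloor\ell/2\rfloor)\le4K\ell^2\,S(\lfloor\ell/2\rfloor).$$
Starting from $T$, exactly $k$ halvings reach $1$. Since $2^k>T/2$,
$$S(T)\le\prod_{i=0}^{k-1}\frac{4KT^2}{4^i}=\Big(\frac{8KT^2}{2^k}\Big)^k\le(16KT)^k.\tag{8}$$

Now take $a=0$, $p=v[0]$ and $c=T+1$. The finitely many closed intervals $F(w)$ cover $\mathbb R$. Those with nonempty interior already cover $\mathbb R$, because the complement of their union is both open and finite. The spike train is constant on each interior.

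Every finite endpoint $z_*$ of such an interval satisfies $f_b(z_*)=\theta$ for some $b\le T$ and some threshold $\theta$ of $q_b$. As in Case 1, the prefix before $b$ is a bridge of $(0,v[0];b,\theta)$, and together with $b$ and $\theta$ it determines $z_*$. There are thus at most $(K-1)S(T)$ finite endpoints. By Equation (8), the number of intervals is at most
$$1+(K-1)S(T)\le K(16KT)^k.\qquad\square$$

## B Proof of the Lemmas in Section 4.3

In all nearest-point rules, ties are broken upward.

### B.1 Proof of Lemma 4.3

Choose $M$ strictly larger than the absolute value of every amplitude, and than every $|m[t]|$ reached on inputs in $[-1,1]^T$. Define offsets
$$o_1=0,\qquad o_{t+1}=o_t+2M(T-t)\quad(1\le t<T),\qquad o_{T+1}=0.$$
For $m\in\mathbb R$, let $o_t$ be the nearest of $o_1,\dots,o_T$, and set
$$q(m)=q_t(m-o_t)+o_t-o_{t+1}.$$

This rule has at most $K$ cells. The constants $o_t-o_{t+1}$ are $-2M(T-1),\dots,-2M,\ o_T$, which increase by at least $2M$ at each step. Since every $q_t$ is nondecreasing with values in $(-M,M)$, the rule $q$ is nondecreasing.

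Let $\tilde m,\tilde v$ be the potentials of the new neuron. We claim that $\tilde v[t]=v[t]+o_{t+1}$, which holds for $t=0$. If it holds for $t-1$, then $\tilde m[t]=m[t]+o_t$. The offsets $o_1,\dots,o_T$ are at least $2M$ apart and $|m[t]|<M$, so the nearest one is $o_t$. The new neuron therefore fires $x[t]+o_t-o_{t+1}$, which proves the claim for $t$.

In particular, $\tilde v[T]=v[T]$, and Equation (2) gives the same $\phi$. □

### B.2 Proof of Lemma 4.4

We use induction on $j$. For $j=0$, all $h-1$ rules output zero. Take $Z=0$, $\kappa=0$ and $E=\{0\}$. Equation (6) holds because $|z|\le1\le\rho_0$.

Assume the lemma for some $j<k$, and let $h\ge2^{j+1}$. Write $\sigma=\rho_{j+1}$, so that $\rho_j=B\sigma$ and $\delta\le\sigma$. Set
$$h_1=\lceil h/2\rceil,\qquad h_2=\lfloor h/2\rfloor,\qquad b=a+h_1.$$
Then $h_1,h_2\ge2^j$, $h\le2h_1$, $h_1\le2h_2$ and $h\le3h_2$.

**The rules.** Before time $b$, use the rules given by the induction hypothesis for length $h_1$, with data $\kappa_1,E_1$. After time $b$, use those for length $h_2$, with data $\kappa_2,E_2$.

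At time $b$, let $e(m)$ be the point of $E_1$ nearest to $m$. Let $d(m)$ be the point of
$$D=2\sigma\mathbb Z\cap[-(B+7)\sigma,\ (B+7)\sigma]$$
nearest to $(m-e(m))/h_1$. Define
$$q_b(m)=e(m)+h\,d(m).$$

Since $|D|\le B+8\le2B$, this rule has at most $2B\cdot3^j$ cells. It is nondecreasing wherever $e(m)$ is constant. It is also nondecreasing across jumps of $e(m)$, because these are at least $8h_1\rho_j$ while $|h\,d(m)|\le4h_1\rho_j$. The total number of cells is at most
$$4B(3^j-2^j)+h-2^{j+1}+2B\cdot3^j=2B(3^{j+1}-2^{j+1})+h-2^{j+1}.$$

**The first half.** Suppose $|v[a]|\le2h\sigma$, and put $\alpha=v[a]/h_1$. Then $|\alpha|\le4\sigma\le2\rho_j$, so the induction hypothesis applies. The outputs before $b$ sum to $h_1Z_1-e_1$, where $Z_1\in2\rho_j\mathbb Z$, $e_1\in E_1$ and
$$|Z_1-z-\kappa_1\alpha|\le(B+1)\sigma.$$
Write the average of $u[a+1],\dots,u[b]$ as $z+\nu$, with $|\nu|\le\delta$. Then
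$$m[b]=e_1+h_1y,\qquad y=\alpha+z+\nu-Z_1,$$
and
$$|y|\le|1-\kappa_1|\,|\alpha|+|\nu|+(B+1)\sigma\le(B+6)\sigma.$$

**The new digit.** Since $|h_1y|<4h_1\rho_j$, we have $e(m[b])=e_1$. A point of $2\sigma\mathbb Z$ nearest to $y$ lies in $D$, so $d=d(m[b])$ satisfies $|d-y|\le\sigma$. Put $Z=Z_1+d$, which lies in $2\sigma\mathbb Z$ because $B$ is an integer. Then
$$|Z-z-\alpha|=|d-y+\nu|\le\sigma+\delta.$$
This is the inequality in (6), with $\kappa=h/h_1\le2$. It also gives $|Z-z|\le6\sigma$.

**The second half.** After firing,
$$v[b]=h_1y-hd=h_1(y-d)-h_2d.$$
Hence $\alpha'=v[b]/h_2$ satisfies $|\alpha'+d|\le2\sigma$ and $|\alpha'|\le(B+9)\sigma\le2\rho_j$. The induction hypothesis applies again. The outputs after $b$ sum to $h_2Z_2-e_2$, where $Z_2\in2\rho_j\mathbb Z$, $e_2\in E_2$ and $|Z_2-z-\kappa_2\alpha'|\le(B+1)\sigma$.

To compare the two readings, write
$$Z_2-Z_1=(Z_2-z-\kappa_2\alpha')+\kappa_2(\alpha'+d)+(1-\kappa_2)d+(z-Z).$$
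The four terms are bounded in absolute value by $(B+1)\sigma$, $4\sigma$, $(B+7)\sigma$ and $6\sigma$. Thus $|Z_2-Z_1|\le(2B+18)\sigma<4\rho_j$. Both readings lie in $2\rho_j\mathbb Z$, so
$$Z_2-Z_1\in\{0,\pm2\rho_j\}.$$

**The total output.** Adding the three parts gives
$$(h_1Z_1-e_1)+(e_1+hd)+(h_2Z_2-e_2)=hZ-\big(e_2+h_2(Z_1-Z_2)\big).$$
This is the equality in (6), with
$$E=E_2+\{0,\pm2h_2\rho_j\}.$$
The set $E$ has at most $3^{j+1}$ points. Since points of $E_2$ are at least $8h_2\rho_j$ apart, points of $E$ are at least
$$2h_2\rho_j\ge\tfrac23hB\sigma\ge8h\sigma$$
apart. This completes the induction. □
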